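# INDUCING CRITICAL RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The field induction algorithm of Della Pietra, Della Pietra and Lafferty starts from the uniform distribution and adds features greedily, sampling every field that it builds on the way to a reference distribution. We ask whether these intermediate fields must be at high temperature when the reference is. For a class of dilute spin glasses with no phase transition at any fixed temperature, we determine the whole run of the algorithm with pair features, in the limit of large degree. Throughout an explicit interval of the run, the induced field lies exactly at a Curie point, although nothing has been tuned. On expanders the relaxation time of its Gibbs sampler diverges. The greedy choice of features is asymptotically optimal, and the best set of features of the same size is critical too.

The explanation is a general formula for maximum entropy fitting. On a locally sparse graph of large degree $d$, with correlations of order $1/d$, the fitted couplings are asymptotically the Euclidean projection of the correlations onto the coupling matrices whose largest eigenvalue is at most one.

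## 1. Introduction

In this paper we study the fields that are visited by the induction algorithm of Della Pietra, Della Pietra and Lafferty [9]. At each stage that algorithm activates the candidate feature of largest gain and then refits all of the weights. The expectations needed for both steps are obtained by Gibbs sampling from the current field. The first field is uniform. If the reference distribution is also at high temperature, one might expect the same of everything in between. We show that the algorithm can instead move to a phase transition and stay there for most of its run.

As an example, take a sparse random $d$-regular graph on $n$ vertices, with $d$ much larger than $\log n$, and place a spin $\omega_v=\pm1$ at each vertex. Let the reference distribution be

$$\tilde p(\omega)\propto \exp\Big(\frac1d\sum_{uv\in E}\xi_{uv}\,\omega_u\omega_v\Big),$$

where the numbers $\xi_e/1000$ are drawn independently from the density $(19-24z)/16$ on $[-\frac38,\frac58]$. The couplings have mean zero and are skewed to the right. As the graph grows, the coupling matrix tends to zero in norm, and the Gibbs sampler for $\tilde p$ relaxes in one sweep.

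Now induce a model of $\tilde p$, one edge at a time. In the limit, from the moment when about $0.16\%$ of the edges are active until $76.25\%$ are, the induced field is critical. Its free energy per vertex is that of independent spins, but multiplying its weights by any constant greater than one produces an ordered phase. Its Gibbs sampler has a relaxation time of order at least $n/d$ sweeps.

Each half of the algorithm contributes to this. *Feature selection* favors large correlations. These are mostly positive, so the selected edges lack the cancellations that keep $\tilde p$ disordered. *Parameter estimation* must then reproduce the selected correlations with the least loss of entropy. We show that it does so by moving them to the nearest couplings that are not supercritical. A projection from outside a convex set lands on its boundary, and here the boundary is the critical surface.

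Fitted maximum entropy models are often observed to be nearly critical [17], and several explanations have been proposed. In those known to us, the model reproduces large collective fluctuations that are present in the data. Here the covariance matrix of the data tends to the identity in norm, and the criticality comes entirely from choosing the most informative features.

Section 2 states the results. Section 3 treats parameter estimation and Section 4 treats feature selection. Section 5 applies the analysis to Gibbs sampling, and Section 6 discusses earlier work and the scope of the results.

## 2. The Induced Fields

*2.1 Form of the fields.* Let $G=(V,E)$ run through a sequence of $d$-regular graphs on $n$ vertices, with $n$ increasing and $d\to\infty$. We assume throughout that $G$ is *locally sparse*: two distinct vertices have at most $\kappa=o(d)$ common neighbors. Since $d(d-1)\le\kappa n$, this implies $n/d\to\infty$. The incidence graphs of projective planes satisfy every assumption that we make on $G$.

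Let $q_0$ be uniform on $\{\pm1\}^V$. Write $p[F]$ for an expectation, and $\omega_e=\omega_u\omega_v$ for an edge $e=uv$. For $j\in\mathbf R^E$, let $\langle j\rangle$ be the average of its entries; products of such vectors are taken entrywise. Let $M(j)$ be the symmetric matrix with entries $j_e/d$ on the edges and zeros elsewhere. The field with weights $j$ is

$$q_j(\omega)=\frac1{Z(j)}\,e^{\frac12\omega^{T}M(j)\omega}\,q_0(\omega).$$

This is a Boltzmann machine without hidden units. The *correlations* of a distribution $p$ are the scaled quantities $d\,p[\omega_e]$, and its *information* is

$$\mathcal I(p)=\frac{2d}{n}\,D(p\,\|\,q_0).$$

If $p$ has correlations $c$, then $p[\frac12\omega^TM(j)\omega]=\frac n{2d}\langle jc\rangle$. We shall often use the Gibbs inequality

$$D(p\,\|\,q_0)\ \ge\ p[F]-\log q_0[e^F].\tag{2.1}$$

*2.2 Two tests for criticality.* The first test rescales the weights. The *pressure* of $q_\lambda$ is $P_n(t)=\frac1n\log Z(t\lambda)\ge0$. We call a sequence of fields *critical* if $P_n(t)\to0$ for $0\le t\le1$ and $\liminf P_n(t)>0$ for every $t>1$. The standard example is the Curie–Weiss model, with pressure

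$$P_{\rm CW}(t)=\max_{|m|\le1}\Big(\frac{tm^2}2-\psi(m)\Big),\qquad \psi(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m).$$

Note that $m^2/2\le\psi(m)\le m^2/2+m^4$.

Basak and Mukherjee [1] prove that the mean-field approximation to $\log Z$ has error $o(n)$ for coupling matrices $J$ with bounded absolute row sums and $\operatorname{tr}J^2=o(n)$. For uniformly bounded $j$ this says that

$$\log Z(j)=\max_{m\in[-1,1]^V}\Big(\tfrac12m^TM(j)m-\sum_v\psi(m_v)\Big)+o(n).\tag{2.2}$$

Directly from the definition we also have

$$|\log Z(j)-\log Z(j')|\le\tfrac n2\min\big(\langle|j-j'|\rangle,\ \|M(j-j')\|\big).\tag{2.3}$$

The second test is dynamical. The *relaxation time* of the random-scan Gibbs sampler, in sweeps of $n$ updates, is

$$T(q)=\sup_F\frac{\operatorname{Var}_q(F)}{\sum_vq[\operatorname{Var}_q(F\mid\omega_u,\,u\ne v)]}.$$

*2.3 Fitting a set of edges.* For $H\subset E$, let $\mathcal S_H$ be the convex set of weights $j$ that vanish off $H$ and satisfy $M(j)\preceq I$. For $c\in\mathbf R^E$ define

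$$\phi_H(c)=\max_{j\in\mathcal S_H}\ \langle jc\rangle-\tfrac12\langle j^2\rangle .$$

The maximizer, written $\Pi_Hc$, is the Euclidean projection of $c1_H$ onto $\mathcal S_H$. Our first result involves no randomness and no rule for choosing $H$.

**Proposition 2.1.** *Fix $K$. For all large $n$, all $H\subset E$ and all $c\in[-K,K]^E$, there is a unique $\lambda$ vanishing off $H$ such that $q_\lambda$ has correlations $c$ on $H$. Along any sequence of such pairs $(H,c)$:*

(1) $\langle|\lambda-\Pi_Hc|\rangle\to0$.

(2) $\mathcal I(q_\lambda)-\phi_H(c)\to0$.

(3) $\limsup P_n(t)\le P_{\rm CW}(t)$ *for all $t\ge0$.*

(4) *If $\liminf\langle(c1_H-\Pi_Hc)^2\rangle>0$, then the fields $q_\lambda$ are critical.*

We call $q_\lambda$ the field *fitted on $H$*. It minimizes $\mathcal I$ among distributions with correlations $c$ on $H$ [9, Proposition 4.2].

*2.4 The reference distribution.* Let $\nu$ be a law of mean zero. We assume that its density $f$ is positive and Lipschitz on an interval $[-a_-,a_+]$ and vanishes elsewhere, and that

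$$f(-z)>f(z)\ \text{ for }0<z\le a_-,\qquad \nu[\xi\,;\,\xi>a_-]>1.\tag{2.4}$$

The first condition is a skew to the right. It forces $a_+>a_-$, and it holds whenever $f$ is strictly decreasing on its support. Given the first condition, the second can be arranged by rescaling.

For the results on the algorithm we assume $d/\log n\to\infty$. We draw the $\xi_e$ independently from $\nu$ and set $\tilde p=q_\xi$. The following lemma is proved in Section 5.1, independently of Sections 3 and 4.

**Lemma 2.2.** *Almost surely the following hold.*

(1) *$\|M(F(\xi)-\nu[F])\|\to0$ for every bounded piecewise continuous $F$.*

(2) *$T(\tilde p)\to1$, and the covariance matrix of $\tilde p$ tends to $I$ in norm.*

(3) *The correlations $c$ of $\tilde p$ satisfy $\max_e|c_e-\xi_e|\to0$.*

We work on this event from now on. By (1) and (2.3), the pressure of $\tilde p$ tends to zero for every $t$.

*2.5 The run of the algorithm.* We use the algorithm of [9] with the binary edge features $g_e=(1+\omega_e)/2$ as candidates.

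**Field Induction on Edges.**

> (0) *Set $H=\emptyset$ and $q=q_0$.*
>
> (1) *Add to $H$ an edge $e\notin H$ of largest gain, breaking ties arbitrarily. The gain is the divergence of the law of $g_e$ under $\tilde p$ from its law under $q$* [9, Proposition 3.2].
>
> (2) *Replace $q$ by the field fitted on $H$ to the correlations of $\tilde p$, and return to step* (1).

Some notation is needed to describe the run. For $\theta\in(0,1)$ and $b\ge0$, define $\tau(b,\theta)$ and $\mu(b,\theta)$ by

$$\nu\big(|\xi-b|>\tau(b,\theta)\big)=\theta,\qquad \mu(b,\theta)=\nu\big[\xi-b\,;\,|\xi-b|>\tau(b,\theta)\big].$$

Then $\mu(\theta)=\mu(0,\theta)$ is the net strength of the fraction $\theta$ of couplings that are largest in absolute value. By (2.4) it increases strictly from $0$ to $\nu[\xi;\xi>a_-]$ and then decreases strictly to $0$. Hence $\mu(\theta)>1$ exactly on an interval $(\theta_1,\theta_2)$, with $0<\theta_1<\theta_2<1$.

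On that interval let $b=b(\theta)>0$ solve $\mu(b,\theta)=1$, and elsewhere let $b=0$. Uniqueness is checked in Section 4. Put $\tau=\tau(b,\theta)$ and

$$h^*=1\{|\xi-b|>\tau\},\qquad j^*=(\xi-b)h^*,\qquad \Psi(\theta)=b+\tfrac12\nu[(j^*)^2].$$

Thus $\nu[j^*]=\min(\mu(\theta),1)$. We also regard $h^*$ and $j^*$ as vectors indexed by the edges. Our main result is

**Proposition 2.3.** *Let $\theta\in(0,1)$, and let $H$ and $q_\lambda$ be the active set and the field after $k=\lfloor\theta|E|\rfloor$ steps. Then:*

(1) *$\mathcal I(q_\lambda)\to\Psi(\theta)$, and every field fitted on $k$ edges has information at most $\Psi(\theta)+o(1)$.*

(2) *$\langle|1_H-h^*|\rangle\to0$ and $\langle|\lambda-j^*|\rangle\to0$.*

(3) *$P_n(t)\to P_{\rm CW}\big(t\min(\mu(\theta),1)\big)$ for all $t\ge0$. In particular, the induced field is critical if and only if $\theta_1\le\theta\le\theta_2$.*

(4) *If $\theta_1<\theta<\theta_2$ and the second largest eigenvalue of $M(1)$ is at most $1-\gamma$ for a fixed $\gamma\in(0,1)$, then $T(q_\lambda)\ge(b-o(1))\,n/d$.*

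*Moreover, (2)–(4) hold for any sequence of fields fitted on $k$ edges whose information tends to $\Psi(\theta)$.*

Every fitted field $q$ satisfies $D(\tilde p\,\|\,q_0)=D(\tilde p\,\|\,q)+D(q\,\|\,q_0)$. So $\mathcal I(q)$ measures the gain in log-likelihood, and (1) says that the greedy choice is asymptotically optimal.

In the example of the introduction, writing $\tau(0,\theta)=1000z$ with $z\le\frac38$ gives $\mu=1000z^3$ and $1-\theta=19z/8$. Hence $\theta_2=0.7625$.

## 3. Parameter Estimation

In this section we prove Proposition 2.1. We split the correlations into a part carried by the couplings and a positive semidefinite remainder. We then bound the information from below by a determinant inequality, and from above by a construction in which the remainder is the covariance of a hidden field. All error terms are uniform for fixed $K$.

*3.1 The projection.*

**Lemma 3.1.** *Let $c\in[-K,K]^E$ and $j=\Pi_Hc$. There is a positive semidefinite matrix $L$, with entries $\ell_e$ on the edges, such that*

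(1) *$j=(c-\ell)1_H$ and $M(j)L=L$;*

(2) *every entry of $L$ is at most $K^2/4$ in absolute value;*

(3) *$\langle j\rangle\le1$ and $\langle j\ell\rangle=\frac1n\operatorname{tr}L\ge\langle|\ell|\rangle$;*

(4) *$\phi_H(c)=\frac12\langle j^2\rangle+\langle j\ell\rangle$.*

*Proof.* The point $0$ is strictly feasible, so the constraint $M(j)\preceq I$ has a multiplier $L\succeq0$, with Lagrangian

$$\langle jc\rangle-\tfrac12\langle j^2\rangle+\tfrac1n\operatorname{tr}\big((I-M(j))L\big).$$

Since $\frac1n\operatorname{tr}(M(j)L)=\langle j\ell\rangle$, stationarity and complementary slackness give (1). The diagonal of $M(j)L=L$ reads

$$L_{vv}=\frac1d\sum_{e\in H,\ e\ni v}(c_e-\ell_e)\ell_e\le\frac{K^2}4 .$$

Together with $|L_{uv}|\le\frac12(L_{uu}+L_{vv})$ and the regularity of $G$, this gives (2) and the second part of (3). Finally $\langle j\rangle=\frac1n\mathbf 1^TM(j)\mathbf 1\le1$, and (4) follows from (1). □

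*3.2 A bound on the partition function.*

**Lemma 3.2.** *Let $J$ be symmetric with zero diagonal, and suppose $J\preceq(1-\epsilon)I$ with $0<\epsilon<1$. Then*

$$\log q_0\big[e^{\frac12\omega^TJ\omega}\big]\le-\tfrac12\log\det(I-J)\le\tfrac14\operatorname{tr}J^2+\tfrac1\epsilon\sqrt{\operatorname{tr}J^2\,\operatorname{tr}J^4}.$$

*Proof.* Write $I-J=B^TB$ with $B$ lower triangular and $B_{vv}>0$. The columns of $B$ are unit vectors, so $B_{vv}\le1$. We have

$$\omega^TJ\omega=n-\sum_v(B_{vv}\omega_v+y_v)^2,$$

where $y_v$ depends only on the spins before $v$. The average of $e^{-(B_{vv}\omega_v+y_v)^2/2}$ over $\omega_v$ is

$$e^{-B_{vv}^2/2-y_v^2/2}\cosh(B_{vv}y_v)\le e^{-B_{vv}^2/2}.$$

Averaging over the spins from last to first therefore bounds the left side by $\frac12\sum_v(1-B_{vv}^2)\le-\frac12\sum_v\log B_{vv}^2$. This is the first inequality.

For the second, sum $-\log(1-x)\le x+x^2/2+|x|^3/(3\epsilon)$ over the eigenvalues of $J$, and use $\operatorname{tr}J=0$ and the Cauchy–Schwarz inequality. □

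For bounded $j$, counting common neighbors gives

$$\operatorname{tr}M(j)^2=\frac nd\langle j^2\rangle,\qquad \operatorname{tr}M(j)^4=O\Big(\frac{n(d^2+\kappa d^2)}{d^4}\Big)=o\Big(\frac nd\Big).\tag{3.1}$$

*3.3 A field with prescribed correlations.*

**Lemma 3.3.** *Suppose that $j\in[-K,K]^E$ and that $L\succeq0$ has diagonal entries at most $K$ and edge entries $\ell$. For large $n$ there is a distribution $p$ with correlations exactly $j+\ell$ and*

$$\mathcal I(p)\le\tfrac12\langle j^2\rangle+\tfrac1n\operatorname{tr}L+o(1).$$

*Proof.* Order the vertices, and take $s\in\mathbf R^E$ with $\|s-j\|_\infty\le1$. Put $s_{uv}=0$ for non-edges. Let $\zeta_v$ be independent and uniform on $[-1,1]$, with signs $\sigma_v$. Let $z$ be an independent centered Gaussian vector with covariance $L/d$. Define

$$y_v=z_v+\frac1d\sum_{w<v}s_{wv}\sigma_w,\qquad \omega_v=\operatorname{sign}(\zeta_v+y_v),$$

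and let $p$ be the law of $\omega$.

Given $z$ and the earlier $\zeta$'s, the spin $\omega_v$ has mean $\bar y_v$, the truncation of $y_v$ to $[-1,1]$. We have $|y_v-\bar y_v|\le y_v^4$ and $\mathbb E\,y_v^{2m}=O(d^{-m})$ for each $m$. The same variables determine the earlier spins, and conditioning reduces entropy. Thus $D(p\,\|\,q_0)\le\sum_v\mathbb E\,\psi(\bar y_v)$, which gives

$$\mathcal I(p)\le\tfrac12\langle s^2\rangle+\tfrac1n\operatorname{tr}L+O(1/d).\tag{3.2}$$

For an edge with $u<v$ we have $\mathbb E[\omega_u\omega_v]=\mathbb E[\omega_uy_v]+O(d^{-2})$. The terms of $y_v$ contribute through $\mathbb E[\omega_uz_v]=L_{uv}/d+O(d^{-2})$ and

$$\mathbb E[\omega_u\sigma_w]=\begin{cases}s_{wu}/d+O(d^{-2})&w<u\\ 1-\mathbb E|\bar y_u|&w=u\\ 0&w>u.\end{cases}$$

The correlations of $p$ are therefore $s+\ell+\rho(s)$, where $\rho$ is continuous and $\|\rho(s)\|_\infty=O(d^{-1/2}+\kappa/d)$. By Brouwer's theorem the map $s\mapsto j-\rho(s)$ has a fixed point in the cube $\|s-j\|_\infty\le1$. At this point the correlations are $j+\ell$ and $\|s-j\|_\infty=o(1)$, so (3.2) gives the result. □

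*Proof of Proposition 2.1.* Let $j$ and $L$ be as in Lemma 3.1. Let $\Phi_H(c)$ be the least information of a distribution with correlations $c$ on $H$. Lemmas 3.1 and 3.3 give $\Phi_H(c)\le\phi_H(c)+o(1)$.

In the other direction, apply (2.1), Lemma 3.2 and (3.1) to $J=(1-\epsilon)M(j)$. This gives

$$\Phi_H(c)\ge(1-\epsilon)\langle jc\rangle-\tfrac12\langle j^2\rangle-o(1).$$

Hence $\Phi_H=\phi_H+o(1)$, uniformly on every fixed cube.

In particular, every vector in the cube of radius $K+1$ is attainable. So $c$ is interior to the moment polytope of the independent features $(\omega_e)_{e\in H}$, and the minimizer is $q_\lambda$ for a unique finite $\lambda$. This proves existence, uniqueness and (2).

For $x$ supported on $H$, inequality (2.1) and the strong concavity of the objective defining $\phi_H$ give

$$\Phi_H(c+x)\ge\Phi_H(c)+\langle\lambda x\rangle,\qquad \phi_H(c+x)\le\phi_H(c)+\langle jx\rangle+\tfrac12\langle x^2\rangle .$$

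Taking $x=\epsilon\operatorname{sign}(\lambda-j)$ yields $\epsilon\langle|\lambda-j|\rangle\le\epsilon^2/2+o(1)$, which proves (1).

By (2.3) we may now compute the pressure from $j$. Property (3) follows from (2.2) and $M(j)\preceq I$.

Under the hypothesis of (4), $\langle\ell^21_H\rangle$ is bounded away from zero. By Lemma 3.1, so is $\frac1n\operatorname{tr}L$. Let $z$ be centered Gaussian with covariance $L$, and insert the truncation of $\epsilon z$ for $m$ in (2.2). Taking expectations and using $M(j)L=L$, we get

$$P_n(t)\ge\frac{\epsilon^2(t-1)}{2n}\operatorname{tr}L-O(\epsilon^4)-o(1).$$

For $t>1$ and small $\epsilon$ this is bounded away from zero. □

## 4. Feature Selection

In this section we prove properties (1)–(3) of Proposition 2.3. We do not follow individual choices of the algorithm. We show that no set of edges has information above $\Psi$, and that a set which nearly attains $\Psi$ leaves a candidate whose gain nearly matches $\Psi'$. A differential inequality then forces the algorithm to attain $\Psi$.

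We first record some properties of the limiting curve. Let

$$Q(b,\theta)=\max\big\{\tfrac12\nu[h\,(\xi-b)^2]:\ 0\le h\le1,\ \nu[h]=\theta\big\}.$$

This function is strongly convex in $b$, and the unique maximizer is $h=1\{|\xi-b|>\tau(b,\theta)\}$. Its partial derivatives are $\partial_bQ=-\mu(b,\theta)$ and $\partial_\theta Q=\frac12\tau(b,\theta)^2$, which are continuous. Thus $b(\theta)$ is the unique minimizer of $b+Q(b,\theta)$ over $b\ge0$, and the minimum is $\Psi(\theta)$. It follows that $b$ and $\tau$ are continuous in $\theta$, and that

$$\Psi(0+)=0,\qquad \Psi'(\theta)=\tfrac12\tau^2.\tag{4.1}$$

Also $b<a_+$, so $\tau\le a_-+a_+$.

*4.1 A random edge.* Let $c$ be the correlations of $\tilde p$. The *residual* of a field $q$ is $\max_e|d\,q[\omega_e]-c_e|$.

Consider any sequence of sets $H$ with $|H|/|E|\to\theta\in(0,1)$. Suppose that the fitted fields $q_\lambda$ have information tending to $\varphi$ and residual tending to $r\in[0,\infty]$.

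**Lemma 4.1.** *There are vectors $j,\ell\in\mathbf R^E$, bounded in terms of $\nu$ alone, with $\langle|j-\lambda|\rangle\to0$ and the following property. For a uniformly random edge $e$, the quadruple $(\xi_e,\ell_e,1_H(e),j_e)$ converges in law along a subsequence to a limit $(\xi,\ell,h,j)$ in which*

(1) *$\xi$ has law $\nu$ and is independent of $\ell$;*

(2) *$\mathbb Eh=\theta$ and $j=h(\xi-\ell)$;*

(3) *$\mathbb Ej\le1$, $\ \mathbb E[j\ell]\ge\mathbb E|\ell|$, and $\varphi=\frac12\mathbb Ej^2+\mathbb E[j\ell]$;*

(4) *if $r<\tau$, then $h=1$ almost surely on the event $|\xi-\ell|>r$.*

*Proof.* If $r\ge\tau$, take $j$ and $L$ from Lemma 3.1 applied to $(H,c)$. Properties (2) and (3) follow from that lemma, Proposition 2.1 and Lemma 2.2(3).

If $r<\tau$, the correlations $\hat c$ of $q_\lambda$ are bounded on all of $E$, and $q_\lambda$ is also the field fitted on $E$ to $\hat c$. Apply the same results to $(E,\hat c)$. We obtain (3), together with $\hat c=j+\ell$ and $\langle|j-\lambda|\rangle\to0$. On $H$ we have $\hat c=c$. Off $H$ we have $\lambda=0$ and $|\hat c-c|\le r+o(1)$. These facts give (2) and (4).

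In either case, the entrywise power $L^{\circ m}$ is positive semidefinite with bounded diagonal for each $m\ge0$. For continuous $F$, Lemma 2.2(1) therefore gives

$$\big\langle(F(\xi)-\nu[F])\,\ell^m\big\rangle=\tfrac1n\operatorname{tr}\big(M(F(\xi)-\nu[F])\,L^{\circ m}\big)\to0 .$$

Since $\ell$ is bounded, this proves (1). □

*4.2 The deficit.* Define

$$\delta=\Psi(\theta)-\varphi,\qquad \Delta=\ell-b,\qquad s=1-\mathbb Ej\ge0,\qquad w=\tfrac12\big|(\xi-b)^2-\tau^2\big| .$$

**Lemma 4.2.** *We have*

$$\delta=bs+\tfrac12\mathbb E[h\Delta^2]+\mathbb E\big[|h-h^*|\,w\big].$$

*In particular $\delta\ge0$, and if $\delta=0$ then $h=h^*$ and $j=j^*$ almost surely.*

*Proof.* Since $\mathbb Eh=\mathbb Eh^*$,

$$\Psi=b+\tfrac12\mathbb E[h(\xi-b)^2]+\mathbb E[|h-h^*|w].$$

Squaring $h(\xi-b)=j+h\Delta$ shows that the middle term is $\varphi-b\,\mathbb Ej+\frac12\mathbb E[h\Delta^2]$. □

The next lemma bounds the shortfall $\eta=\max(\tau-r,0)$ of the residual. The exact coefficient in part (2) is needed to pass through the transition at $\theta_1$.

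**Lemma 4.3.**

(1) *We have $\eta\le C\delta$, with $C$ uniform on $(0,\theta']$ for each $\theta'<\theta_1$, on compact subsets of $(\theta_1,\theta_2)$, and on compact subsets of $[\theta_2,1)$.*

(2) *On some interval $(\theta_1,\theta_1+\epsilon_0]$ we have $b'=\tau/\theta$ and, with a uniform $C$,*

$$\eta\le C\sqrt\delta,\qquad \tau\eta\le\Big(\frac{b'}b+C\Big)\delta .$$

*Proof.* We may assume $\eta>0$. Constants depend only on $\nu$ and the range of $\theta$. In each range $\tau$ is bounded below, so $\mathbb P(w\le\epsilon)\le C\epsilon$ for all $\epsilon>0$.

Whenever $b=0$, Lemma 4.1 gives

$$\mathbb E|\ell|\le\mathbb E[j\ell]\le\mathbb E[h\xi\ell]\le\mu(\theta)\,\mathbb E\ell+a_+\mathbb E\big[|h-h^*|\,|\ell|\big].\tag{4.2}$$

*Before the critical interval.* Split the last expectation according to whether $w\le\epsilon$. By independence and Lemma 4.2 it is at most $C\epsilon\,\mathbb E|\ell|+C\delta/\epsilon$. Since $0\le\mu(\theta)\le\mu(\theta')<1$, a small fixed $\epsilon$ gives $\mathbb E|\ell|\le C\delta$. Now $f$ is bounded below on $[r,\tau]\subset[0,a_+]$, so Lemma 4.1(4) yields

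$$\theta\ge\mathbb P(|\xi-\ell|>r)\ge\mathbb P(|\xi|>r)-C\,\mathbb E|\ell|\ge\theta+\eta/C-C\delta .$$

Hence $\eta\le C\delta$.

*Two estimates for $\theta\ge\theta_1$.* Fix $\epsilon$ so that the event $\{h^*=1,\ w>\epsilon\}$ has probability at least $\theta/2$. This event is independent of $\Delta$, so

$$\tfrac\theta2\,\mathbb E\Delta^2\le\mathbb E[h\Delta^2]+\tfrac C\epsilon\,\mathbb E[|h-h^*|w]\le C\delta.\tag{4.3}$$

Next let $|\alpha|\le1/\tau$ and $0\le x\le\eta$. Where $|\xi-\ell|\le\tau-x$ we have $1+\alpha(\xi-\ell)\ge0$, and elsewhere $h=1$. Therefore

$$\theta+\alpha\,\mathbb Ej\ \ge\ \mathbb E\big[1+\alpha(\xi-\ell)\,;\,|\xi-\ell|>\tau-x\big].\tag{4.4}$$

To expand the right side, put $f_\pm=f(b\pm\tau)$. For all real $y$,

$$\begin{aligned}\nu(\xi>b+\tau+y)&\ge\nu(\xi>b+\tau)-f_+y-Cy^2,\\ \nu(\xi<b-\tau+y)&\ge\nu(\xi<b-\tau)+f_-y-Cy^2 .\end{aligned}$$

Indeed, $z\mapsto\nu(\xi>z)+Cz^2$ is convex on $[-a_-,\infty)$. The point $b+\tau$ exceeds $-a_-$ by at least $(1-\theta)/\sup f$, so the remaining values of $y$ are covered by enlarging $C$. The second inequality is symmetric.

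Given $\ell$, the two thresholds in (4.4) are displaced from $b\pm\tau$ by $\Delta\mp x$. On the displaced strips the integrand is $1\pm\alpha\tau+O(|\Delta|+x)$. Using independence and (4.3), we obtain

$$\beta x\ \le\ \alpha\big(\mathbb Ej-\nu[j^*]\big)+\big[\alpha\theta+(1+\alpha\tau)f_+-(1-\alpha\tau)f_-\big]\mathbb E\Delta+C(\delta+x^2),\tag{4.5}$$

where $\beta=(1+\alpha\tau)f_++(1-\alpha\tau)f_-$. At least one of $b\pm\tau$ lies in the support of $\nu$, so $f_++f_-$ is bounded below.

*Inside the critical interval.* Choose

$$\alpha=\frac{f_--f_+}{\theta+\tau(f_++f_-)} .$$

The square bracket in (4.5) vanishes. Also $|\alpha|\tau$ is bounded away from one, so $\beta$ is bounded below. Since $\nu[j^*]=1$,

$$\beta x\le|\alpha|s+C(\delta+x^2).\tag{4.6}$$

Splitting according to whether $w\le\sqrt\delta$ gives $\mathbb E|h-h^*|\le C\sqrt\delta$. Hence

$$s=\mathbb E[(h^*-h)(\xi-b)]+\mathbb E[h\Delta]\le C\sqrt\delta .$$

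Take $x=\min(\eta,\beta/2C)$ in (4.6). Since $\eta$ and $\delta$ are bounded, this gives $\eta\le C\sqrt\delta$. Now take $x=\eta$, and use $bs\le\delta$:

$$\eta\le\frac{|\alpha|}\beta\,\frac\delta b+C\delta .$$

This proves (1) on compact subsets of $(\theta_1,\theta_2)$.

At $\theta_1$ we have $b=0$ and $\tau>a_-$. So $b-\tau<-a_-$ and $f_-=0$ just above $\theta_1$, and there $|\alpha|/\beta=1/\theta$. On the same interval,

$$\theta=\nu(\xi>b+\tau),\qquad b\theta=\nu[\xi\,;\,\xi>b+\tau]-1 .$$

Differentiating gives $(b\theta)'=b+\tau$, that is, $b'=\tau/\theta$. This proves (2).

*After the critical interval.* Here $b=0$, $0\le\mu(\theta)\le1$ and $\tau<a_-$, so $f_->f_+$. Split the last term of (4.2) according to whether $w\le|\ell|$. With (4.3) this gives

$$-\mathbb E\ell\le\mathbb E|\ell|-\mu(\theta)\mathbb E\ell\le C(\delta+\mathbb E\ell^2)\le C\delta .$$

Inequality (4.5) with $\alpha=0$ now gives $\beta x\le C(\delta+x^2)$. Taking $x=\min(\eta,\beta/2C)$ shows that $\eta\le C\delta$. □

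*4.3 Following the algorithm.*

*Proof of Proposition 2.3, (1)–(3).* The upper bound in (1) is the statement $\delta\ge0$ of Lemma 4.2.

Let $\varphi_n(\theta)$ and $r_n(\theta)$ be the information and the residual after $\lfloor\theta|E|\rfloor$ steps. By Pinsker's inequality, an edge attaining the residual $r_n$ has gain at least $r_n^2/2d^2$. Refitting reduces $D(\tilde p\,\|\,q)$ by at least the largest gain. Each step therefore raises the information by at least $r_n^2/2|E|$.

The functions $\varphi_n$ are monotone and bounded, so any subsequence has a further subsequence converging pointwise to some $\varphi$. Along it, put $r=\liminf r_n$, and define $\delta(\theta)$ and $\eta(\theta)$ as above. Lemma 4.3 applies at each $\theta$, on passing to a subsequence that attains this lower limit. Fatou's lemma and (4.1) give

$$\delta(\theta)\le\delta(\theta')+\tfrac12\int_{\theta'}^{\theta}(\tau^2-r^2)\le\delta(\theta')+\int_{\theta'}^{\theta}\tau\eta\qquad(\theta'<\theta).\tag{4.7}$$

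Since $0\le\delta\le\Psi$, we have $\delta(0+)=0$. Gronwall's inequality and Lemma 4.3(1) give $\delta=0$ on $(0,\theta_1)$. As $\tau\eta$ is bounded, $\delta(\theta_1)=0$ as well.

Just above $\theta_1$, the bound $\eta\le C\sqrt\delta$ and (4.7) imply $\delta(\theta')\le C(\theta'-\theta_1)^2$. The second bound in Lemma 4.3(2) and Gronwall's inequality give

$$\delta(\theta)\le C\,\frac{b(\theta)}{b(\theta')}\,\delta(\theta')\qquad(\theta_1<\theta'<\theta\le\theta_1+\epsilon_0).$$

Since $b'=\tau/\theta$, we have $b(\theta')\ge(\theta'-\theta_1)/C$. The right side therefore tends to zero as $\theta'\downarrow\theta_1$, and $\delta=0$ up to $\theta_1+\epsilon_0$. Lemma 4.3(1) and (4.7) extend this first to $\theta_2$ and then to all $\theta<1$. This proves (1).

Now take any sequence of fields fitted on $k$ edges with information tending to $\Psi(\theta)$. By Lemma 4.2, every limit in Lemma 4.1 has $h=h^*$ and $j=j^*$. The discontinuities of $h^*$ and $j^*$ form a $\nu$-null set, so (2) follows.

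By (2), Lemma 2.2(1) and (2.3), the pressure is asymptotically that of the constant weights $\nu[j^*]=\min(\mu(\theta),1)$. For nonnegative constant weights the maximum in (2.2) is attained at a constant vector $m$, because $M(1)\preceq I$ and $M(1)\mathbf 1=\mathbf 1$. This proves (3). □

## 5. Application: Gibbs Sampling

It remains to show that the sampler relaxes quickly for the reference distribution and slowly for the induced field.

*5.1 The reference distribution.* We use a theorem of Eldan, Koehler and Zeitouni [12]: if $q\propto e^{\frac12\omega^TA\omega}$ with $0\preceq A\prec I$, then $T(q)\le(1-\|A\|)^{-1}$.

*Proof of Lemma 2.2.* The matrix in (1) is a sum of independent centered matrices of norm $O(1/d)$, and the sum of their second moments has norm $O(1/d)$. By the matrix Bernstein inequality [18], its norm exceeds a fixed $\epsilon$ with probability at most $2ne^{-d/C}$. This is summable in $n$. So (1) holds almost surely for all step functions with rational breakpoints and values.

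For general $F$, choose such step functions with $|F-F_1|\le F_2$ and $\nu[F_2]$ small. Entrywise domination gives $\|M((F-F_1)(\xi))\|\le\|M(F_2(\xi))\|\to\nu[F_2]$, and (1) follows.

Let $J=M(\xi)$ and $A=J+\|J\|I$. Then $\|A\|\to0$, so $T(\tilde p)\le1+o(1)$. Testing a single spin gives $T(\tilde p)\ge1$. Let $\Sigma$ be the covariance matrix of $\tilde p$. Applying the bound on $T$ to $a\cdot\omega$ and then to $(a\cdot\omega)^2$ gives

$$\Sigma\preceq(1+o(1))I,\qquad \tilde p[(a\cdot\omega)^4]=O(|a|^4).\tag{5.1}$$

Let $y=A\omega+A^{1/2}z$, with $z$ an independent standard Gaussian vector. Given $y$, the spins are independent with means $\tanh y_v$. Moreover $\mathbb Ey_v^2=(A\Sigma A+A)_{vv}\to0$ uniformly in $v$. Hence $\Sigma\succeq\mathbb E\operatorname{Cov}(\omega\mid y)\succeq(1-o(1))I$, which proves (2).

For (3), put $x=J\omega$ and $R_{vu}=\tilde p[\omega_u(\tanh x_v-x_v)]$. The rows of $J$ have length $O(d^{-1/2})$, and $|\tanh x-x|\le\min(x^2,|x|^3)$. So (5.1) gives

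$$|R_{vu}|=O(d^{-3/2}),\qquad \sum_uR_{vu}^2\le\|\Sigma\|\,\tilde p[x_v^4]=O(d^{-2}).$$

The matrix $N=\Sigma-I-J$ is symmetric with zero diagonal. For $u\ne v$, the identity $\Sigma_{vu}=\tilde p[\omega_u\tanh x_v]$ becomes

$$N_{vu}=\big(J(\Sigma-I)\big)_{vu}+R_{vu}=(J^2)_{vu}+(JN)_{vu}+R_{vu}.$$

The first expression shows that the rows of $N$ have length $o(d^{-1/2})$. The second then shows that $N_{vu}=O(\kappa/d^2)+o(1/d)=o(1/d)$, uniformly. □

*5.2 The induced field.* We bound the variance of the magnetization from below by using (2.1) with a test field that penalizes it.

*Proof of Proposition 2.3(4).* Fix $0<\rho\le\gamma$, and let $j^\rho=j^*+\rho h^*$. Since $\nu[j^\rho]=1+\rho\theta$, Lemma 2.2(1) and the spectral gap of $G$ give

$$M(j^\rho)-\frac{\rho\theta}n(\mathbf 1\mathbf 1^T-I)\preceq(1+o(1))I.$$

Call an edge *missing* if $h^*_e=1$ but $e\notin H$. By property (2), the fraction $\epsilon_n$ of missing edges tends to zero. Let $W$ be the set of vertices meeting at most $\sqrt{\epsilon_n}\,d$ of them. Then $|W|=n-o(n)$.

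Obtain $j'$ from $j^\rho$ by setting it to zero on missing edges and on edges not inside $W$, and put

$$J=M(j')-\frac{\rho\theta}n(\mathbf 1_W\mathbf 1_W^T-I_W).$$

Restriction to $W$ preserves the upper bound on the spectrum, and removing the missing edges inside $W$ changes the matrix by $o(1)$ in norm. So $J\preceq(1+o(1))I$. The second term of $J$ has bounded Frobenius norm and $n/d\to\infty$, so (3.1) gives

$$\operatorname{tr}J^2=\tfrac nd\big(\langle j'^2\rangle+o(1)\big),\qquad \operatorname{tr}J^4=o(n/d).$$

Let $\chi=\frac1nq_\lambda[(\sum_{v\in W}\omega_v)^2]$. The vector $j'$ is supported on $H$, where the correlations of $q_\lambda$ are $\xi+o(1)$. Applying (2.1) and Lemma 3.2 to $(1-\epsilon)J$ gives

$$\Psi\ge(1-\epsilon)\Big(\nu[j^\rho\xi]-\rho\theta\,\frac{d\chi}n\Big)-\tfrac12\nu[(j^\rho)^2]-o(1).$$

A direct calculation, using $\nu[j^*]=1$, shows that

$$\nu[j^\rho\xi]-\tfrac12\nu[(j^\rho)^2]=\Psi+\rho\theta b-\tfrac12\rho^2\theta .$$

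Letting $n\to\infty$, then $\epsilon\to0$, then $\rho\to0$, we find $\liminf d\chi/n\ge b$.

Finally, take $F=\sum_{v\in W}\omega_v$ in the definition of $T$. It has mean zero by symmetry, its variance is $n\chi$, and the denominator is at most $n$. Hence $T(q_\lambda)\ge\chi$. □

## 6. Extensions and Relations to Other Work

*6.1 Criticality of inferred models.* Rescaling the fitted weights is the test that Tkačik et al. [17] apply to neural data. Mastromatteo and Marsili [13] argue that inference favors critical points because distinguishable models accumulate there. Nonnenmacher et al. [14] obtain signatures of criticality by subsampling correlated populations. Castellana and Bialek [6], Di Carlo et al. [10], and Carcamo and Lynn [4] study fully connected models fitted to a few collective statistics, and find them at or near phase transitions.

Proposition 2.1 gives a rigorous criterion for models with a separate weight on each edge of an arbitrary subgraph. Proposition 2.3 shows that the data need not have any collective mode.

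*6.2 Gaussian fields and small correlations.* The closest rigorous result that we know is due to Csikvári and Szegedy [8]. They study the Gaussian maximum entropy field with the same correlation on every edge, and find a transition at correlation $1/(d-1)$ on regular graphs of large girth. Their bound on the sum of the couplings is the analogue of $\langle j\rangle\le1$. The underlying mechanism, in which excess correlation condenses into the top eigenvectors, goes back to the spherical model of Berlin and Kac [3]. Our result treats Ising spins with arbitrary signed correlations.

The leading term in the small-correlation expansion of Sessak and Monasson [16] is $\lambda=c$. In our setting, Proposition 2.1 shows that this is asymptotically correct exactly when $c1_H$ is asymptotically in $\mathcal S_H$, and it supplies the leading term otherwise. Domke and Liu [11] project Ising parameters onto a spectral constraint deliberately, to obtain fast mixing. Here maximum likelihood performs a one-sided projection by itself.

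Among our tools, the determinant bound in Lemma 3.2 may well be folklore. The construction in Lemma 3.3 is related to Qaqish's conditional linear family [15]. The Gaussian decomposition in Section 5.1 is the Hubbard–Stratonovich transformation, used as in [2].

*6.3 Minimax entropy.* Choosing the $k$ features whose fitted field has the most information is the minimax entropy principle of Zhu, Wu and Mumford [19]. Greedy selection is optimal among trees [7], but it carries no such guarantee in general; see the review [5]. Proposition 2.3 solves the problem asymptotically for a family of models of unbounded degree, and shows that greedy selection finds the solution. A better search would therefore not remove the criticality.

*6.4 Variants of the algorithm.* The proof uses only two facts about the data and the selection rule. The first is that $c_e=\xi_e+o(1)$ uniformly. By Hoeffding's inequality this remains true if $\tilde p$ is replaced by the empirical distribution of $N$ independent samples, with $N/(d^2\log n)\to\infty$.

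The second is that each step raises the information by at least $(1-o(1))\min(r_n,a_-+a_+)^2/2|E|$. This also holds if the edge is chosen by largest residual, or by largest improvement after refitting.

*6.5 Extensions.* Our results concern pair features on a locally sparse graph, with correlations of order $1/d$ and exact model expectations. We have not analyzed the larger conjunctions allowed in [9], or the case in which every pair of vertices is a candidate. Our lower bound on the relaxation time is polynomial, and we do not know its true order. It would be especially useful to treat biased spins, since most data on which criticality has been reported are of that kind.
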